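# A Short Proof of the Spectral Error Bound for Tanimoto Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tanimoto dot product kernel extends a standard similarity between molecular fingerprints to real vectors. Tripp, Bacallado, Singh and Hernández-Lobato showed that it has a fast oblivious sketch which approximates the kernel matrix in spectral norm, with dimension nearly linear in the stable rank. Their proof uses a power series, a quasi-Monte Carlo analysis and the theory of recursive tensor sketches. In this paper we give a short proof which uses none of these. The sketch is a concatenation of independent CountSketches of the input, each multiplied by a random scalar. The only outside results needed are the Schur product theorem and the matrix Bernstein inequality. The argument also removes the original assumption on the ratio of input norms, together with its term in the running time.

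## 1 Introduction

Kernel methods for molecules often compare fingerprints using the Tanimoto coefficient (Ralaivola et al., 2005). For non-zero $x,y\in\mathbb R^d$, its dot product form is

$$T_{DP}(x,y)=\frac{x\cdot y}{\|x\|^2+\|y\|^2-x\cdot y}.\tag{1}$$

Let $X\in\mathbb R^{d\times n}$ have non-zero columns $x^{(1)},\dots,x^{(n)}$. Write $K_{i,j}=T_{DP}(x^{(i)},x^{(j)})$ for the kernel matrix and $\widetilde{\mathrm{sr}}(K)=\operatorname{Tr}(K)/\|K\|_{\rm op}$ for its stable rank.

The main theorem of Tripp et al. (2023, Theorem 4.7) concerns datasets with $\min_i\|x^{(i)}\|^2/\max_i\|x^{(i)}\|^2\ge\zeta>0$. It states that some oblivious sketch approximates $K$ to within $\varepsilon\|K\|_{\rm op}$, except with probability $1/\mathrm{poly}(n)$. Up to logarithmic factors, $\widetilde{\mathrm{sr}}(K)/\varepsilon^2$ features suffice, and they can be computed in time

$$\tilde O\big(\widetilde{\mathrm{sr}}(K)\,n\,\varepsilon^{-2}+\mathrm{nnz}(X)\,\varepsilon^{-2}+n\,\zeta^{-1}\varepsilon^{-3}\big).\tag{2}$$

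In this paper we prove that theorem without the assumption involving $\zeta$ and without the last term of (2). The proof rests on three observations:

1. **Integral representation.** The denominator of (1) equals $\frac12(\|x\|^2+\|y\|^2+\|x-y\|^2)$. It can therefore be handled by a scalar Fourier feature at a random scale, leaving only the linear numerator to be sketched.
2. **Norm comparison.** Clearing the denominator in (1) bounds the linear Gram matrix in terms of $K$.
3. **Averaging.** An individual sketch need not be accurate. If its Gram matrix has nearly the right mean and has norm $\tilde O(\|K\|_{\rm op})$, then $\tilde O(\varepsilon^{-2})$ independent copies suffice.

Section 2 states the two tools we use. Section 3 builds the sketch and states the error bound, and section 4 compares it with earlier work.

## 2 Background: oblivious sketches and matrix inequalities

A *sketch* is a random map $\Phi$ from inputs to $\mathbb R^m$. It gives the approximation $\widehat K_{i,j}=\Phi(x^{(i)})\cdot\Phi(x^{(j)})$, which has rank at most $m$. The sketch is *oblivious* if, once its size parameters are set, its distribution does not depend on the data. Further notation is collected in Appendix A.

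The **Schur product theorem** (Schur, 1911) says that the entrywise product $P\odot Q$ of two positive semi-definite matrices is positive semi-definite. Our other tool is the following.

**Theorem 2.1** (Matrix Bernstein; Tropp, 2012, Theorem 1.6). *Let $(W_j)$ be a finite sequence of independent $d_1\times d_2$ random matrices with $\mathbb EW_j=0$ and $\|W_j\|_{\rm op}\le R$. Suppose that $\sum_j\mathbb E[W_jW_j^T]$ and $\sum_j\mathbb E[W_j^TW_j]$ both have spectral norm at most $V$. Then for $t>0$,*

$$\mathbb P\Big(\Big\|\sum_jW_j\Big\|_{\rm op}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).$$

## 3 Random features for $T_{DP}$ without a power series

We first write $T_{DP}$ as an integral over scales (3.1). We then select one scale for each input (3.2), reduce the dimension (3.3), and bound the error of the resulting sketch (3.4). Proofs not given here are in Appendix B.

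### 3.1 Random features at a fixed scale

Draw $w\sim\mathcal N(0,I_d)$ and $\theta\sim\mathcal U(0,2\pi)$ independently, and define

$$g(x)=2e^{-\|x\|^2/2}\cos(w\cdot x+\theta)\,x,\qquad \kappa(x,y)=\mathbb E[g(x)\cdot g(y)].$$

**Lemma 3.1.** *For non-zero $x,y\in\mathbb R^d$,*

$$T_{DP}(x,y)=\int_{-\infty}^{\infty}\kappa(e^vx,e^vy)\,dv,\qquad |\kappa(x,y)|\le 2e^{-|\log\|x\||}.\tag{3}$$

*In particular, every kernel matrix of $T_{DP}$ is positive semi-definite.*

### 3.2 Choosing a scale for each input

Fix $L>0$. By (3), the scales which matter for an input $x$ lie in the interval

$$I_x=\big[-\log\|x\|-L/2,\ -\log\|x\|+L/2\big).$$

Draw $u\sim\mathcal U(0,1)$ independently of $w$ and $\theta$. Exactly one integer $k=k(x)$ satisfies $L(k+u)\in I_x$, namely $k(x)=\lceil-L^{-1}\log\|x\|-1/2-u\rceil$. Define

$$\tilde x=e^{L(k(x)+u)}x,\qquad z(x)=\sqrt L\ \mathbf e_{k(x)}\otimes g(\tilde x).\tag{4}$$

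Thus $z(x)$ has coordinates indexed by $\mathbb Z\times[d]$. Its block number $k(x)$ is a scalar multiple of $x$, and its other blocks are zero. The bias of these features is exponentially small in $L$.

**Lemma 3.2.** *For non-zero $x,y\in\mathbb R^d$, we have $|\mathbb E[z(x)\cdot z(y)]-T_{DP}(x,y)|\le 8e^{-L/2}$.*

The next lemma is what brings the stable rank of $K$ into the argument.

**Lemma 3.3.** *Let $N=\operatorname{diag}(\|x^{(1)}\|^2,\dots,\|x^{(n)}\|^2)$. For every $c\in\mathbb R^n$,*

$$\|Xc\|^2\le2\|K\|_{\rm op}\,\|c\|\,\|Nc\|.$$

*Proof.* Let $G=X^TX$. Clearing the denominator in (1) gives

$$G+K\odot G=NK+KN.$$

By Lemma 3.1 and the Schur product theorem, $K\odot G\succeq0$. Hence $c^TGc\le2(Nc)^TKc$, and the claim follows. ∎

The Gaussian factor in $g$ keeps both $\|c\|$ and $\|Nc\|$ bounded, which gives a deterministic estimate.

**Corollary 3.4.** *Let $Z$ have columns $z(x^{(1)}),\dots,z(x^{(n)})$. For every value of $(u,w,\theta)$,*

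$$\|Z\|_{\rm op}^2\le8L\|K\|_{\rm op},\qquad\|Z\|_F^2\le4Ln.$$

### 3.3 Reducing the dimension

A *CountSketch* with $s$ rows (Charikar et al., 2002) is a matrix $S$ whose $j$th column is $\xi_j\mathbf e_{h(j)}$. The signs $\xi_j\in\{-1,1\}$ and the buckets $h(j)\in[s]$ are uniform and mutually independent. We need only its mean and a crude upper bound.

**Lemma 3.5.** *Let $A$ be a fixed matrix with $n$ columns and finitely many non-zero rows. Let $\nu>0$ satisfy $\nu\ge\max(\|A\|_{\rm op}^2,\|A\|_F^2/s)$. Then $\mathbb E[(SA)^TSA]=A^TA$, and for all $\lambda\ge1$,*

$$\mathbb P\big(\|SA\|_{\rm op}^2\ge4\lambda^2\nu\big)\le(n+s)e^{-\lambda}.$$

Take $S$ independent of $z$, with columns indexed by $\mathbb Z\times[d]$. Let $(S_b,z_b)$, $b\in[B]$, be independent copies of $(S,z)$. Our sketch is the concatenation

$$\Phi(x)=\frac1{\sqrt B}\bigoplus_{b=1}^BS_bz_b(x)\in\mathbb R^{m},\qquad m=Bs.\tag{5}$$

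### 3.4 Error bound in the spectral norm

**Theorem 3.6.** *Let $\varepsilon,\delta\in(0,1]$, let $1\le s\le n$ be integers, and define $\Phi$ by (5) with*

$$L=50+2\log\frac{n}{\varepsilon^2\delta},\qquad B=\Big\lceil\frac{500L^4}{\varepsilon^2}\Big\rceil.$$

*For any non-zero $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ whose kernel matrix satisfies $\widetilde{\mathrm{sr}}(K)\le s$,*

$$\mathbb P_\Phi\big(\|\widehat K-K\|_{\rm op}\ge\varepsilon\|K\|_{\rm op}\big)\le\delta.$$

*The $n$ feature vectors can be computed in time $O\big(nBs+B\,\mathrm{nnz}(X)\log(2\,\mathrm{nnz}(X))\big)$.*

This contains the theorem of Tripp et al. Since $K$ is positive semi-definite with unit diagonal, $1\le\widetilde{\mathrm{sr}}(K)\le n$. We may therefore take $s=\lceil\widetilde{\mathrm{sr}}(K)\rceil$ and $\delta=1/\mathrm{poly}(n)$. The dimension and running time are then

$$m=O\big(\widetilde{\mathrm{sr}}(K)\,\varepsilon^{-2}\log^4(2n/\varepsilon)\big)\qquad\text{and}\qquad\tilde O\big(\widetilde{\mathrm{sr}}(K)\,n\,\varepsilon^{-2}+\mathrm{nnz}(X)\,\varepsilon^{-2}\big).$$

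For $\varepsilon>1$ the zero map already satisfies the error bound.

Neither bound depends on $\zeta$, even logarithmically, and $m$ does not depend on $d$. The sketch also needs no knowledge of the overall scale of the data.

## 4 Related work

The only earlier proof we know of is that of Tripp et al. (2023, Appendices D.3–D.4). It expands $T_{DP}$ in powers of $x\cdot y/(\|x\|^2+\|y\|^2)$ and approximates each power of the denominator by a tuned quasi-Monte Carlo rule. The quadrature error is converted to a spectral error using a singular value inequality for entrywise products. Each term is then compressed by the recursive tensor sketch of Ahle et al. (2020), whose guarantee requires spectral analyses of two base sketches and of their composition along a tree. In our proof Lemmas 3.1 and 3.2 replace the series and the quadrature. No tensor powers of the input arise, so Lemma 3.5 is all the sketching theory required.

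The closest construction is due to Bouhsine (2026), who treats products of a finite-feature kernel and a completely monotone radial kernel. That work samples a Gaussian scale, multiplies a Fourier feature by a sketch of the finite features, and applies matrix Bernstein. Our features share this design, and for inputs of equal norm $T_{DP}$ belongs to that class. The operator norm bound there involves the Gram matrix of the finite features, and is conditional on one accurate sketch shared by all draws. Here Lemma 3.3 gives a bound in terms of $K$ alone, and (4) handles unequal norms. We also use a fresh, inaccurate sketch for each draw, so the factor $\varepsilon^{-2}$ is paid only once.

The other ingredients also have precedents. The cosine features are those of Rahimi and Recht (2007). Gaussian scale mixtures go back to Schoenberg (1938), and Langrené et al. (2024) develop their use for random features. Tripp et al. use a Laplace integral for $(\|x\|^2+\|y\|^2)^{-1}$, whereas Lemma 3.1 applies one to the whole denominator. Positive definiteness of $T_{DP}$ was proved by Gardner et al. (2015) and by Tripp et al. A randomly shifted grid on a logarithmic scale appears in the hash of Ioffe (2010). Stacked CountSketches were analysed as embeddings by Kane and Nelson (2014), and Cohen (2016) studied sparse embeddings through matrix concentration. Lopez-Paz et al. (2014) applied matrix Bernstein to random features.

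Tripp (2026) also combines CountSketch with the Tanimoto coefficient, by evaluating $T_{DP}$ on sketched fingerprints. This estimates individual similarities but does not give a low-rank factorization of $K$.

## 5 Discussion and conclusion

We have derived the spectral error bound for Tanimoto random features from one integral, one matrix identity and two applications of matrix Bernstein. The bound holds for all non-zero inputs, whatever their norms.

The original theorem asserts that a sketch exists, and we prove it with a different sketch. We therefore obtain no new information about the power series features themselves. Our constants and logarithmic factors are not optimized, and we have not tested the features experimentally. Finally, $\Phi$ has jumps where an index $k(x)$ changes, which may matter when optimizing over inputs with gradients.

## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. *SODA*, 141–160.

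Bouhsine, T. (2026). Bernstein–Schur kernels: Random features by sketched modulation and radial randomization. arXiv:2606.11255.

Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*, 693–703.

Cohen, M. B. (2016). Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*.

Gardner, A., Duncan, C. A., Kanno, J., and Selmic, R. R. (2015). On the definiteness of earth mover's distance and its relation to set intersection. arXiv:1510.02833.

Ioffe, S. (2010). Improved consistent sampling, weighted minhash and L1 sketching. *ICDM*, 246–255.

Kane, D. M. and Nelson, J. (2014). Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM*, 61(1).

Langrené, N., Warin, X., and Gruet, P. (2024). A spectral mixture representation of isotropic kernels with application to random Fourier features. arXiv:2411.02770.

Lopez-Paz, D., Sra, S., Smola, A., Ghahramani, Z., and Schölkopf, B. (2014). Randomized nonlinear component analysis. *ICML*.

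Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

Ralaivola, L., Swamidass, S. J., Saigo, H., and Baldi, P. (2005). Graph kernels for chemical informatics. *Neural Networks*, 18(8):1093–1110.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841.

Schur, I. (1911). Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik*, 140:1–28.

Tripp, A. (2026). fpsketch: GPU-friendly min-max Tanimoto similarity for count fingerprints. arXiv:2612.15163.

Tripp, A., Bacallado, S., Singh, S., and Hernández-Lobato, J. M. (2023). Tanimoto random features for scalable molecular machine learning. *NeurIPS*. arXiv:2306.14809.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434. arXiv:1004.4389.

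## A Notation

The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The semi-definite order is $\preceq$, standard basis vectors are $\mathbf e_k$, and $[d]=\{1,\dots,d\}$. The matrix $X$ has $\mathrm{nnz}(X)$ non-zero entries. Logarithms are natural, and $\tilde O$ hides poly-logarithmic factors. Running times charge unit cost for real arithmetic, rounding, elementary functions, and drawing a uniform or Gaussian scalar.

## B Proofs

We will use the elementary bound

$$r^je^{-r^2/2}\le1\qquad\text{for }r>0\text{ and }j\in\{0,1,2\}.\tag{6}$$

### B.1 Proof of Lemma 3.1

Averaging first over $\theta$ and then over $w$ gives

$$\mathbb E[2\cos(w\cdot x+\theta)\cos(w\cdot y+\theta)]=\mathbb E\cos(w\cdot(x-y))=e^{-\|x-y\|^2/2}.$$

Writing $q>0$ for the denominator of (1), we obtain

$$\kappa(x,y)=2(x\cdot y)\,e^{-(\|x\|^2+\|y\|^2+\|x-y\|^2)/2}=2(x\cdot y)\,e^{-q}.\tag{7}$$

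The substitution $t=e^{2v}$ now gives

$$\int_{-\infty}^\infty\kappa(e^vx,e^vy)\,dv=(x\cdot y)\int_0^\infty e^{-tq}\,dt=T_{DP}(x,y).$$

Thus $K$ is an integral of expected Gram matrices, so $K\succeq0$. Finally, put $r=\|x\|$. By (7), Cauchy–Schwarz and (6),

$$|\kappa(x,y)|\le2re^{-r^2/2}\le2\min(r,1/r).\qquad∎$$

### B.2 Proof of Lemma 3.2

The product $z(x)\cdot z(y)$ vanishes unless $k(x)=k(y)$, that is, unless some point $L(k+u)$ lies in $I_x\cap I_y$. Substituting $v=L(k+u)$ for each $k$,

$$\mathbb E[z(x)\cdot z(y)]=\sum_{k\in\mathbb Z}\int_{Lk}^{L(k+1)}\mathbf 1\{v\in I_x\cap I_y\}\,\kappa(e^vx,e^vy)\,dv=\int_{I_x\cap I_y}\kappa(e^vx,e^vy)\,dv.$$

By (3), $|\kappa(e^vx,e^vy)|\le2e^{-|v+\log\|x\||}$. The integral of this bound outside $I_x$ is $4e^{-L/2}$. By symmetry the same estimate holds outside $I_y$, and comparison with the full integral in (3) proves the lemma. ∎

### B.3 Proof of Corollary 3.4

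By (6), each column of $Z$ has squared norm at most $4L$. This gives the Frobenius bound.

Group the indices $i$ by the value of $k(x^{(i)})$. Columns from different groups have disjoint supports, so it suffices to bound the spectral norm of the submatrix $Z_J$ formed by one group $J$. The inputs in $J$ are all rescaled by the same factor, which leaves (1) unchanged. The kernel matrix of $(\tilde x^{(i)})_{i\in J}$ is therefore a principal submatrix of $K$, and has norm at most $\|K\|_{\rm op}$.

For a unit vector $a\in\mathbb R^J$, put $r_i=\|\tilde x^{(i)}\|$ and

$$c_i=2\sqrt L\,e^{-r_i^2/2}\cos(w\cdot\tilde x^{(i)}+\theta)\,a_i.$$

By (6), both $(c_i)$ and $(r_i^2c_i)$ have norm at most $2\sqrt L$. Lemma 3.3, applied to $(\tilde x^{(i)})_{i\in J}$, gives

$$\|Z_Ja\|^2=\Big\|\sum_{i\in J}c_i\tilde x^{(i)}\Big\|^2\le8L\|K\|_{\rm op}.\qquad∎$$

### B.4 Proof of Lemma 3.5

Let $a_j^T$ be the non-zero rows of $A$. Then $SA=\sum_jW_j$, where $W_j=\xi_j\mathbf e_{h(j)}a_j^T$. These matrices are independent and centred, and satisfy

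$$\|W_j\|_{\rm op}=\|a_j\|\le\sqrt\nu,\qquad\sum_j\mathbb E[W_j^TW_j]=A^TA,\qquad\sum_j\mathbb E[W_jW_j^T]=\frac{\|A\|_F^2}{s}I_s.$$

The cross terms in $(SA)^TSA$ have mean zero, so its mean is $A^TA$. Now apply Theorem 2.1 with $R=\sqrt\nu$, $V=\nu$ and $t=2\lambda\sqrt\nu$, and note that $2\lambda^2/(1+2\lambda/3)\ge\lambda$ for $\lambda\ge1$. ∎

### B.5 Proof of Theorem 3.6

Write $\mu=\|K\|_{\rm op}\ge1$, so that $n/s\le\mu$ by assumption. The choice of $L\ge 50$ ensures that

$$ne^{-L/2}=e^{-25}\varepsilon^2\delta\qquad\text{and}\qquad2000L^4\le e^{L/2}.\tag{8}$$

The matrix $\widehat K$ is the average of $B$ independent copies $Y_b$ of $Y=(SZ)^TSZ$. Define $\rho\ge0$ by $\|Y\|_{\rm op}=32L\mu\rho^2$. By Corollary 3.4, Lemma 3.5 applies conditionally on $Z$ with $\nu=8L\mu$. Hence

$$\mathbb EY=\mathbb E[Z^TZ],\qquad\mathbb P(\rho\ge\lambda)\le2ne^{-\lambda}\quad(\lambda\ge1).\tag{9}$$

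Let $Y'=Y\,\mathbf 1\{\rho\le L\}$, and define $Y_b'$ in the same way. Then $0\preceq Y'\preceq RI_n$ with $R=32L^3\mu$.

**Mean.** Lemma 3.2 bounds each entry of $\mathbb EY-K$, so $\|\mathbb EY-K\|_{\rm op}\le8ne^{-L/2}$. Integrating the tail in (9) and using (8),

$$\begin{aligned}\|\mathbb EY-\mathbb EY'\|_{\rm op}&\le32L\mu\Big(L^2\,\mathbb P(\rho>L)+\int_L^\infty2\lambda\,\mathbb P(\rho>\lambda)\,d\lambda\Big)\\&\le64L(L^2+2L+2)\,ne^{-L}\mu\ \le\ ne^{-L/2}\mu.\end{aligned}$$

Together these give

$$\|\mathbb EY'-K\|_{\rm op}\le9ne^{-L/2}\mu\le\varepsilon\mu/2.\tag{10}$$

**Concentration.** The symmetric matrices $W_b=Y_b'-\mathbb EY'$ are independent and centred. They satisfy $\|W_b\|_{\rm op}\le R$ and $\mathbb E[W_b^2]\preceq\mathbb E[(Y')^2]\preceq R\,\mathbb EY'$. By (10), $\|\mathbb EY'\|_{\rm op}\le3\mu/2$. Theorem 2.1 with $V=3BR\mu/2$ and $t=B\varepsilon\mu/2$ therefore gives

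$$\mathbb P\Big(\Big\|\frac1B\sum_bY_b'-\mathbb EY'\Big\|_{\rm op}\ge\frac{\varepsilon\mu}2\Big)\le2n\exp\Big(-\frac{3B\varepsilon^2\mu}{40R}\Big)\le2ne^{-L}.\tag{11}$$

By (9), $Y_b'=Y_b$ for all $b$ except with probability at most $2nBe^{-L}$. Combining this with (10), (11) and (8),

$$\mathbb P\big(\|\widehat K-K\|_{\rm op}\ge\varepsilon\mu\big)\le2n(B+1)e^{-L}\le2000L^4\varepsilon^{-2}ne^{-L}\le\delta.$$

**Runtime.** To evaluate $S_bz_b(x)$, compute $\|x\|$, $k(x)$ and $w\cdot x$. Then add a signed multiple of each non-zero entry of $x$ to its bucket. This takes $O(s+\mathrm{nnz}(x))$ operations.

Entries of $w$ and columns of $S_b$ are drawn when first needed and stored in a balanced search tree, which does not change the distribution of $\Phi$. For each $b$ there are $O(\mathrm{nnz}(X))$ accesses to the tree, each costing $O(\log(2\,\mathrm{nnz}(X)))$. Summing over the inputs and over $b\in[B]$ gives the stated time. ∎
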